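# Short Proofs for Mirror Descent Optimal Transport via Reduced Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Kemertas, Jepson and Farahmand support their Mirror Descent Optimal Transport (MDOT) method with two propositions. The first identifies entropic mirror descent with temperature annealing and quantifies its progress. The second states that, for any $p\ge1$ and small enough $\varepsilon$, tuned Sinkhorn iteration reaches error $\varepsilon+\widetilde O(\varepsilon^2)$ in $O(n^2H_{\min}^{1/p}\varepsilon^{-(p+1)/p})$ operations, where $H_{\min}$ is the smaller marginal entropy.

We give short, self-contained proofs of both. They rest on the fact that adding constants to the rows and columns of a cost matrix does not change the cost difference of two feasible plans. We use no strong duality, regret bound, prior theorem on exponential convergence, or stability result for perturbed marginals. The argument also removes the $\widetilde O(\varepsilon^2)$ term and makes "small enough" explicit.

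## 1 INTRODUCTION

Optimal transport (OT) compares two distributions through the cheapest way of moving one onto the other. It is a standard tool in imaging, statistics and machine learning (Peyré & Cuturi, 2019). Large instances are commonly solved by adding an entropy term and running Sinkhorn iteration (Cuturi, 2013). High precision then requires a small weight on the entropy, that is, a low temperature.

Kemertas et al. (2025) designed MDOT for this regime. Their main theoretical results are an equivalence between mirror descent and annealing (their Sec. 4.1) and a complexity bound for Sinkhorn iteration (their Sec. 4.2.2). They prove the first through Lagrangian duality and a regret inequality, and the second by combining several substantial results from the literature. This paper offers the following.

1. We derive the equivalence (Prop. 4.2) from a single exchange of mass among four entries of a plan (Lemma 4.1).
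2. We bound the suboptimality of any feasible plan by the mass it carries in excess of a Sinkhorn iterate, plus an exponentially small term (Lemma 4.3). The rate depends on the cost matrix alone.
3. We deduce the complexity bound with error exactly $\varepsilon$ (Prop. 4.4), proving the rounding estimate and the iteration count along the way.

Sec. 2 fixes the setting and Sec. 3 reviews earlier work. Sec. 4 states the results, Sec. 5 compares the arguments with prior ones, and Sec. 6 concludes. The complete proofs are in Appx. A.

## 2 Background

**Notation and Definitions.** Let $r,c\in\mathbb R^n$ be probability vectors. The row and column sums of a matrix $P$ are $r(P)$ and $c(P)$, and $\mathcal U$ is the set of nonnegative matrices with $r(P)=r$ and $c(P)=c$. Inequalities, division, $\exp$, $\log$, the product $\odot$ and the positive part $(\cdot)_+$ act entrywise. The norm $\|\cdot\|_1$ sums absolute entries. We set

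$$H(P)=-\langle P,\log P\rangle,\qquad D_{\rm KL}(P|Q)=\langle P,\log(P/Q)\rangle+\|Q\|_1-\|P\|_1,$$

and $H_{\min}=\min(H(r),H(c))$.

Besides calculus, we use three textbook facts (Cover & Thomas, 2006; Schrijver, 1986).

- **(F1)** Every $P\in\mathcal U$ satisfies $\max(H(r),H(c))\le H(P)\le H(r)+H(c)$.
- **(F2)** Probability vectors satisfy Pinsker's inequality, $D_{\rm KL}(x|y)\ge\frac12\|x-y\|_1^2$.
- **(F3)** A feasible linear program whose objective is bounded below attains its minimum.

### 2.1 Optimal Transport and Mirror Descent

Fix $C\in[0,1]^{n\times n}$, and let $P^*$ minimize $\langle P,C\rangle$ over $\mathcal U$. For $\gamma>0$, let $P^*(\gamma)$ be the unique minimizer over $\mathcal U$ of the entropic objective $\gamma\langle P,C\rangle-H(P)$. For $u,v\in\mathbb R^n$, write

$$P(u,v;\gamma)_{ij}=\exp(u_i+v_j-\gamma C_{ij}).$$

The KL projection of $Q$ is $\Pi(Q)=\arg\min_{P\in\mathcal U}D_{\rm KL}(P|Q)$. Mirror descent with step sizes $\Delta^{(t)}>0$ is the iteration

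$$P^{(t+1)}=\Pi\big(P^{(t)}\odot\exp(-\Delta^{(t)}C)\big).\tag{1}$$

### 2.2 Sinkhorn Iteration and Rounding

Run at a single temperature with Sinkhorn as its inner solver, MDOT takes $\gamma>0$ and a tolerance $\varepsilon_{\rm d}\in(0,1]$ and performs three steps.

**Smooth.** Set $\tilde r=(1-\frac{\varepsilon_{\rm d}}4)r+\frac{\varepsilon_{\rm d}}{4n}\mathbf 1$, and define $\tilde c$ likewise.

**Scale.** Start from $(u^0,v^0)=(\log\tilde r,\log\tilde c)$. Write $B^k=P(u^k,v^k;\gamma)$ and $e_k=\|\tilde r-r(B^k)\|_1$. While $e_k>\varepsilon_{\rm d}/2$, update

$$u^{k+1}_i=\log\tilde r_i-\log\sum_j e^{v^k_j-\gamma C_{ij}},\qquad v^{k+1}_j=\log\tilde c_j-\log\sum_i e^{u^{k+1}_i-\gamma C_{ij}}.\tag{2}$$

Let $K$ be the number of updates and put $B=B^K$. Note that $c(B^0)\le\tilde c$, and that $c(B^k)=\tilde c$ for $k\ge1$.

**Round** (Altschuler et al., 2017). Scale down to $r_i$ each row $i$ of $B$ whose sum exceeds $r_i$. Then do the same for the columns and $c$, and call the result $F$. The deficits $r-r(F)$ and $c-c(F)$ are nonnegative, and each has total mass $m=1-\|F\|_1$. Return

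$$G=F+(r-r(F))(c-c(F))^\top/m\ \in\ \mathcal U,$$

with $G=F$ if $m=0$.

## 3 Related Work

The mechanism behind the equivalence is classical. Csiszár (1975) established the Pythagorean identity for KL projections and their product form under marginal constraints. Peyré & Cuturi (2019, Ch. 4) use the product form to observe that KL proximal steps lower the temperature; see also Xie et al. (2020) and Chin & Schiffer (2026). Hou et al. (2026, Prop. 2.1 and Lemma B.3) treat more general constraints by proving that the steps are interior and then applying first-order conditions. Our exchange is the length-two case of the cyclical invariance of Bernton et al. (2022), who point out its variational origin for discrete marginals. We apply it to products of entries, so positivity need not be proved first.

Cominetti & San Martín (1994) proved that the entropic bias of a linear program decays exponentially. Weed (2018) gave an explicit, elementary proof, using a decomposition into vertices and three entropy lemmas. Müller et al. (2024) revisit the rate through gradient flows, and Hou et al. (2026, Lemma B.4) extend Weed's argument. Weed's rate involves the cost gap between optimal and suboptimal vertices, so it depends on the marginals. Our Lemma 4.3 draws instead on the principle behind auction algorithms, that sufficiently accurate complementary slackness implies exact optimality (Bertsekas, 1988). A related estimate free of the marginals is Lemma 3.1 of Bernton et al. (2022), which bounds the mass of cycles that violate cyclical monotonicity.

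The iteration count for Sinkhorn is due to Dvurechensky et al. (2018), building on Altschuler et al. (2017). A streamlined dual rate appears in Peyré (2025, Sec. 9.3). Inequalities (8) and (9) below come from this line of work, and we only shorten the way they are combined.

## 4 A Reduced-Cost Analysis of MDOT

Write $X\equiv Y$ if $X_{ij}-Y_{ij}=a_i+b_j$ for some vectors $a,b$. In that case $\langle P,X-Y\rangle=\langle r,a\rangle+\langle c,b\rangle$ for every $P\in\mathcal U$, so

$$\langle P-P',X\rangle=\langle P-P',Y\rangle\qquad\text{for all }P,P'\in\mathcal U.\tag{3}$$

We call $R$ a *reduced cost* if $R\equiv C$ and $R\ge0$.

### 4.1 Mirror Descent Follows the Entropic Path

Projection preserves the equivalence class of the logarithm (proof in Appx. A.1).

**Lemma 4.1.** *If $r$, $c$ and $Q$ are positive, then $\Pi(Q)$ is positive and $\log\Pi(Q)\equiv\log Q$.*

Up to equivalence, each step of (1) therefore subtracts $\Delta^{(t)}C$ from the logarithm of the plan. This yields the first proposition of Kemertas et al. (2025), as shown in Appx. A.2.

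**Proposition 4.2.** *Let $r,c$ be any probability vectors. Let $P^{(0)}$ be positive and of rank one, let $P^{(t)}$ follow (1), and put $\gamma^{(t)}=\sum_{s<t}\Delta^{(s)}$. Then, for all $t\ge1$:*

1. $P^{(t)}=P^*(\gamma^{(t)})$.
2. $P^{(t)}=\Pi(P(u,v;\gamma^{(t)}))$ *for all* $u,v\in\mathbb R^n$.
3. $\langle P^{(t)}-P^*,C\rangle\le H_{\min}/\gamma^{(t)}$.
4. $\Delta^{(t)}\langle P^{(t)}-P^{(t+1)},C\rangle=D_{\rm KL}(P^{(t)}|P^{(t+1)})+D_{\rm KL}(P^{(t+1)}|P^{(t)})$.

*Statement 4 also holds at $t=0$ when $P^{(0)}$ is feasible, that is, when $P^{(0)}=rc^\top$.*

The original statement omits the feasibility condition at $t=0$, although its proof uses it. The condition cannot be dropped: if $C=0$ and $P^{(0)}\notin\mathcal U$, the left side is zero and the right side is positive.

### 4.2 Sinkhorn Iteration with a Tighter Tolerance

A Sinkhorn iterate $B$ supplies its own reduced cost, $-\gamma^{-1}\log B$, which is small wherever $B$ has appreciable mass. There are only finitely many sets of entries, so below some threshold "small" can be replaced by "zero". This is the idea of the next lemma, proved in Appx. A.3.

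**Lemma 4.3.** *There is $\delta\in(0,1]$, depending only on $C$, with the following property. For all marginals $r,c$, all $G\in\mathcal U$, all $\gamma>0$, and all $B=P(u,v;\gamma)$ with entries at most $1$,*

$$\langle G-P^*,C\rangle\le2\|(G-B)_+\|_1+2n^2e^{-\gamma\delta}.\tag{4}$$

For positive marginals, taking $G=B=P^*(\gamma)$ recovers the exponential decay of the entropic bias, uniformly in $r$ and $c$. Since $B$ need not be feasible, the lemma also applies directly to the output of the algorithm. This gives the second proposition, proved in Appx. A.4.

**Proposition 4.4.** *Let $p\ge1$, $\varepsilon\in(0,1]$ and $H_{\min}>0$. Run the algorithm of Sec. 2.2 with*

$$\gamma=\Big(\frac{5H_{\min}}{2\varepsilon}\Big)^{1/p},\qquad\varepsilon_{\rm d}=\frac{H_{\min}}{\gamma^p}=\frac{2\varepsilon}5 .$$

*Suppose that*

$$\gamma\ge\delta^{-1}\log(10n^2/\varepsilon).\tag{5}$$

*Then the output $G\in\mathcal U$ satisfies $\langle G-P^*,C\rangle\le\varepsilon$. It is computed with at most $1+40\gamma/\varepsilon$ updates, and hence with*

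$$O\big(n^2H_{\min}^{1/p}\big/\varepsilon^{(p+1)/p}\big)$$

*arithmetic operations, where the implied constant is absolute.*

Because $10n^2/\varepsilon=4n^2\gamma^p/H_{\min}$, condition (5) holds for all sufficiently large $\gamma$. That is the hypothesis of Kemertas et al. (2025), whose threshold is also problem-dependent. If $H_{\min}=0$, then $\mathcal U$ is a single point and there is nothing to compute.

Appx. B adds two facts that the proofs do not need. For costs in $\frac1N\mathbb Z$ one may take $\delta=1/(nN)$. For $p=1$, the error is $\varepsilon+O(\varepsilon^2/H_{\min})$ even without (5).

## 5 COMPARISON WITH PRIOR PROOFS

| Step | Kemertas et al. (2025) | This paper |
|---|---|---|
| Form of a KL projection | Lagrangian, Slater's condition, strong duality | One $2\times2$ exchange |
| The bound $H_{\min}/\gamma$ | Regret inequality and (F1) | The usual comparison of two objective values, and (F1) |
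| Fast decay of the bias | Theorem of Weed (2018) | Finitely many sets of entries, and (F3) |
| Change of marginals | Shadow couplings (Eckstein & Nutz, 2022) and an entropy perturbation lemma | Not needed |
| Iteration count | Two-phase argument of Dvurechensky et al. (2018), using a dual optimizer | One telescoping sum, with no optimizer |

For Prop. 4.2, the works in Sec. 3 already give short arguments once the product form of a projection is granted. Our saving over them is modest. One exchange replaces both the interiority argument and the multiplier rule, or alternatively the appeal to a matrix scaling theorem.

The larger saving is in Prop. 4.4. The original proof passes to the transport problem whose marginals are those of $B$, applies Weed's theorem there, and transfers the result back. Those marginals vary with $\gamma$, so that route also needs a threshold that is uniform in them, a point the original proof does not address. With Lemma 4.3 the second transport problem never appears.

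## 6 CONCLUSION

Both propositions behind MDOT follow from reading the logarithm of a scaled matrix as a cost equivalent to $C$. The proof of Prop. 4.4 uses only $\varepsilon_{\rm d}=2\varepsilon/5$ and (5). Choosing $\gamma$ with equality in (5) therefore gives error $\varepsilon$ in $O(n^2\delta^{-1}\varepsilon^{-1}\log(10n^2/\varepsilon))$ operations. The constant $\delta$ can be very small, so these bounds describe high precision on a fixed cost matrix and do not improve the worst case over all costs.

## References

- J. Altschuler, J. Weed and P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *NeurIPS*, 2017.
- E. Bernton, P. Ghosal and M. Nutz. Entropic optimal transport: geometry and large deviations. *Duke Math. J.* 171, 2022.
- D. P. Bertsekas. The auction algorithm: a distributed relaxation method for the assignment problem. *Ann. Oper. Res.* 14, 1988.
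- S. J. K. Chin and M. Schiffer. Annealed Sinkhorn with momentum: certified unregularized optimal transport in linear memory. arXiv:2609.33814, 2026.
- R. Cominetti and J. San Martín. Asymptotic analysis of the exponential penalty trajectory in linear programming. *Math. Program.* 67, 1994.
- T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
- I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3, 1975.
- M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. *NeurIPS*, 2013.
- P. Dvurechensky, A. Gasnikov and A. Kroshnin. Computational optimal transport: complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. *ICML*, 2018.
- S. Eckstein and M. Nutz. Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. *SIAM J. Math. Anal.* 54, 2022.
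- D. Hou, T. Tang and K.-C. Toh. A Bregman proximal point method with bound identification for linearly constrained optimal transport. arXiv:2612.15463, 2026.
- M. Kemertas, A. D. Jepson and A.-m. Farahmand. Efficient and accurate optimal transport with mirror descent and conjugate gradients. *TMLR*, 2025. arXiv:2307.08507.
- J. Müller, S. Çaycı and G. Montúfar. Fisher-Rao gradient flows of linear programs and state-action natural policy gradients. arXiv:2403.19448, 2024.
- G. Peyré. Optimal transport for machine learners. arXiv:2505.06589, 2025.
- G. Peyré and M. Cuturi. Computational optimal transport. *Found. Trends Mach. Learn.* 11, 2019.
- A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
- J. Weed. An explicit analysis of the entropic penalty in linear programming. *COLT*, 2018.
- Y. Xie, X. Wang, R. Wang and H. Zha. A fast proximal point method for computing exact Wasserstein distance. *UAI*, PMLR 115, 2020.

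## Appendix

Appx. A proves the four results of Sec. 4 in order. Appx. B contains two optional supplements on the threshold (5).

## A Proofs

### A.1 Proof of Lemma 4.1

Let $P=\Pi(Q)$ and $M=P/Q$. Suppose that $M_{ij}M_{kl}>M_{il}M_{kj}$ for some indices. Then $i\ne k$, $j\ne l$ and $P_{ij},P_{kl}>0$.

Subtract $s$ from $P_{ij}$ and $P_{kl}$, and add $s$ to $P_{il}$ and $P_{kj}$. For small $s\ge0$ this gives a plan $P(s)\in\mathcal U$ whose divergence from $Q$ is continuous in $s$. With $M(s)=P(s)/Q$, for small $s>0$,

$$\frac{d}{ds}D_{\rm KL}(P(s)|Q)=\log\frac{M_{il}(s)M_{kj}(s)}{M_{ij}(s)M_{kl}(s)}<0 .$$

This contradicts the minimality of $P$.

Hence all $2\times2$ minors of $M$ vanish. As $M$ is nonnegative and has no zero row or column, $M_{ij}=x_iy_j$ with $x,y>0$. Taking logarithms proves the lemma. ∎

### A.2 Proof of Proposition 4.2

Every feasible plan vanishes on the rows and columns of zero marginal mass. Deleting these changes each projection objective by a constant. Neither this proof nor that of Lemma 4.1 needs square matrices, so we may assume $r,c>0$.

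Since $P^{(0)}$ is positive and of rank one, $\log P^{(0)}\equiv0$. Lemma 4.1 and induction on (1) give

$$\log P^{(t)}\equiv-\gamma^{(t)}C\qquad(t\ge0).\tag{6}$$

**Proof of the 1st and 2nd statements.** Suppose $\log Q\equiv-\gamma C$ with $\gamma>0$. By (3), $D_{\rm KL}(P|Q)$ and $\gamma\langle P,C\rangle-H(P)$ differ by a constant on $\mathcal U$, so $\Pi(Q)=P^*(\gamma)$. With $\gamma=\gamma^{(t)}$, this applies to $Q=P^{(t-1)}\odot\exp(-\Delta^{(t-1)}C)$ by (6), and to $Q=P(u,v;\gamma^{(t)})$ by definition.

**Proof of the 3rd statement.** Since $P^{(t)}$ minimizes the entropic objective, (F1) gives

$$\gamma^{(t)}\langle P^{(t)}-P^*,C\rangle\le H(P^{(t)})-H(P^*)\le H(r)+H(c)-\max(H(r),H(c))=H_{\min}.$$

**Proof of the 4th statement.** The two divergences sum to $\langle P^{(t)}-P^{(t+1)},\ \log P^{(t)}-\log P^{(t+1)}\rangle$. By (6), the second argument is equivalent to $\Delta^{(t)}C$. Both plans are feasible, so (3) gives the claim. ∎

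### A.3 Proof of Lemma 4.3

For a set $S$ of entries, let $\kappa(S)$ be the least $s\ge0$ such that some reduced cost is at most $s$ on $S$. Writing the reduced cost as $C_{ij}-a_i-b_j$ makes this a linear program in $(a,b,s)$. The point $(0,0,1)$ is feasible, so the minimum is attained by (F3) and is at most $1$. Let $\delta$ be the smallest positive number among the finitely many values $\kappa(S)$, or $1$ if there is none.

The matrix $R=-\gamma^{-1}\log B$ is a reduced cost. The set $S=\{(i,j):R_{ij}<\delta\}$ therefore has $\kappa(S)<\delta$, which forces $\kappa(S)=0$. Thus some reduced cost $\bar R$ vanishes on $S$.

Subtract from each row of $\bar R$ its minimum, and then do the same for each column. Now $\bar R$ is still a reduced cost vanishing on $S$, and it has a zero in every row and column. Given $(i,j)$, choose $k,l$ with $\bar R_{il}=\bar R_{kj}=0$. Then

$$\bar R_{ij}\le\bar R_{ij}+\bar R_{kl}-\bar R_{il}-\bar R_{kj}=C_{ij}+C_{kl}-C_{il}-C_{kj}\le2 .$$

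Outside $S$ we have $B_{ij}\le e^{-\gamma\delta}$. By (3) and $0\le\bar R\le2$,

$$\langle G-P^*,C\rangle=\langle G-P^*,\bar R\rangle\le\langle G-B,\bar R\rangle+\langle B,\bar R\rangle\le2\|(G-B)_+\|_1+2n^2e^{-\gamma\delta}.\qquad∎$$

### A.4 Proof of Proposition 4.4

**Accuracy.** The row step of rounding leaves total mass $1-\|(r-r(B))_+\|_1$. The column step removes at most $\|(c(B)-c)_+\|_1$ more. Moreover,

$$r-\tilde r\le\tfrac{\varepsilon_{\rm d}}4r,\qquad c(B)-c\le\tilde c-c\le\tfrac{\varepsilon_{\rm d}}{4n}\mathbf 1 .$$

Together with the stopping rule, these give

$$m\le\tfrac{\varepsilon_{\rm d}}2+\|(\tilde r-r(B))_+\|_1\le\varepsilon_{\rm d}.\tag{7}$$

Since $F\le B$, we have $\|(G-B)_+\|_1\le\|G-F\|_1=m$. The entries of $B$ are at most $1$ because $c(B)\le\tilde c$. Lemma 4.3 and (5) now yield

$$\langle G-P^*,C\rangle\le2\varepsilon_{\rm d}+2n^2e^{-\gamma\delta}\le\tfrac45\varepsilon+\tfrac15\varepsilon=\varepsilon .$$

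**Number of updates.** Consider the convex function

$$g(u,v)=\|P(u,v;\gamma)\|_1-\langle u,\tilde r\rangle-\langle v,\tilde c\rangle,$$

and put $g_k=g(u^k,v^k)$. For $k\ge1$, the matrix $B^k$ has mass $1$ and $\nabla g(u^k,v^k)=(r(B^k)-\tilde r,\,0)$.

The row update in (2) keeps the mass at $1$, so it lowers $g$ by $\langle u^{k+1}-u^k,\tilde r\rangle=D_{\rm KL}(\tilde r|r(B^k))$. The column update minimizes $g$ over $v$. By (F2),

$$g_k-g_{k+1}\ge e_k^2/2\qquad(k\ge1).\tag{8}$$

By (2) and $0\le C\le1$, for each $k\ge1$ the entries of $u^k-\log\tilde r$ lie in an interval of length $\gamma$. The entries of $u^k-u^l$ thus lie within $\gamma$ of a common constant. As $r(B^k)-\tilde r$ sums to zero, convexity gives

$$g_k-g_l\le\langle r(B^k)-\tilde r,\ u^k-u^l\rangle\le\gamma e_k\qquad(k,l\ge1).\tag{9}$$

Let $\eta=\varepsilon_{\rm d}/2=\varepsilon/5$, and suppose that $e_1,\dots,e_T>\eta$. Put $x_k=\eta+(g_k-g_{T+1})/\gamma$. For $1\le k\le T$, (8) and (9) give $\eta\le x_{k+1}\le x_k\le2e_k$. Therefore

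$$\frac1{x_{k+1}}-\frac1{x_k}=\frac{g_k-g_{k+1}}{\gamma\,x_kx_{k+1}}\ge\frac1{8\gamma}.$$

Summing over $k$ gives $T/(8\gamma)\le1/x_{T+1}=1/\eta$. The loop therefore stops, with $K\le1+40\gamma/\varepsilon$.

The initialization, each update and the rounding cost $O(n^2)$ operations apiece. Finally, $1\le\gamma/\varepsilon\le\frac52H_{\min}^{1/p}\varepsilon^{-(p+1)/p}$, which gives the stated total. ∎

## B Supplements on the Threshold

### B.1 An Explicit Constant for Rational Costs

Suppose $NC$ has integer entries for a positive integer $N$. We show that Lemma 4.3 holds with $\delta=1/(nN)$. By Appx. A.3, it suffices to find, for any reduced cost $R$, a reduced cost that vanishes wherever $R<1/(nN)$.

Write $NR_{ij}=NC_{ij}-a_i-b_j$. The fractional parts $\{a_i\}$ leave a gap of length at least $1/n$ on the circle $\mathbb R/\mathbb Z$. After adding a constant to $a$ and subtracting it from $b$, we may therefore assume $\{a_i\}\le1-1/n$ for all $i$. Define

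$$N\bar R_{ij}=\big\lfloor NR_{ij}+\{a_i\}\big\rfloor=NC_{ij}-\lfloor a_i\rfloor-\lceil b_j\rceil .$$

The second expression shows that $\bar R\equiv C$. The first shows that $\bar R\ge0$, and that $\bar R_{ij}=0$ whenever $NR_{ij}<1/n$. ∎

### B.2 A Bound at Every Temperature

For all $\gamma>0$ and $\varepsilon_{\rm d}\in(0,1]$, the output of the algorithm satisfies

$$\langle G-P^*,C\rangle\le\tfrac32\varepsilon_{\rm d}+(H_{\min}+2\varepsilon_{\rm d})/\gamma.\tag{10}$$

With the parameters of Prop. 4.4 and $p=1$, the right side equals $\varepsilon+8\varepsilon^2/(25H_{\min})$. The bound on $K$ in Appx. A.4 did not use (5).

*Proof.* Let $L=\log(\tilde r\tilde c^\top/B)$, so that $L\equiv\gamma C$. By (3),

$$\gamma\langle G-P^*,C\rangle=\langle G-F,L\rangle+\langle F,L\rangle-\langle P^*,L\rangle .$$

*First term.* If $K=0$, then $L=\gamma C\le\gamma$ and $m\le\varepsilon_{\rm d}$. If $K\ge1$, then $\tilde r-r(B)$ sums to zero, so (7) gives $m\le\frac34\varepsilon_{\rm d}$. In that case the entries of $w=u^K-\log\tilde r$ lie in an interval of length $\gamma$, and (2) gives

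$$L_{ij}=\log\sum_k\tilde r_k\,e^{w_k-w_i+\gamma(C_{ij}-C_{kj})}\le2\gamma .$$

In both cases $\langle G-F,L\rangle\le\frac32\gamma\varepsilon_{\rm d}$.

*Second term.* From $\log x\le x-1$ and $F\le B$ we get $\langle F,L\rangle\le1-\|F\|_1=m\le\varepsilon_{\rm d}$.

*Third term.* The same inequality for the logarithm and $\|B\|_1\le1$ give $\langle P^*,\log B\rangle\le-H(P^*)$. Also $\tilde r\ge(1-\varepsilon_{\rm d}/4)r$, and likewise for $\tilde c$. By (F1),

$$-\langle P^*,L\rangle\le H(r)+H(c)-H(P^*)-2\log(1-\varepsilon_{\rm d}/4)\le H_{\min}+\varepsilon_{\rm d}.$$

Adding the three bounds and dividing by $\gamma$ proves (10). ∎
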